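# STRICT CONVEX SEPARATION OUTSIDE REFLEXIVE BANACH SPACES: THE LIMITS OF DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reflexive Banach space, Ernst, Théra and Zălinescu characterized the closed convex sets that can be strictly separated from every disjoint closed convex set. They also showed that it is enough to test this property against closed linear manifolds and planar convex sets. We prove that this reduction is valid in a Fréchet space if and only if the space has a continuous norm. It is valid with manifolds of finite codimension if and only if the Fréchet space is a Banach space. Codimension two then suffices, and codimension one suffices if the space is reflexive. The characterization itself, stated for proper subsets in terms of weak local compactness and asymptotic directions, extends to every metrizable locally convex space, complete or not. Two non-metrizable Baire spaces show that the characterization and the reduction can each fail even for bounded sets.

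## 1. INTRODUCTION AND NOTATIONS

Two subsets $C$ and $D$ of a real locally convex space $X$ are *strictly separated* if $\sup_C f<\inf_D f$ for some continuous linear functional $f$. We consider four properties of a nonempty closed convex set $C$. Each requires that $C$ be strictly separated from all the sets of a certain kind which are disjoint from it:

- $(S)$: nonempty closed convex sets;
- $(L)$: closed linear manifolds;
- $(L_k)$: closed linear manifolds of codimension at most $k$;
- $(P)$: nonempty closed convex sets of dimension at most two.

This article addresses two questions.

**(Q1)** In which spaces do $(L)$ and $(P)$ imply $(S)$, and when can $(L)$ be weakened to the conditions $(L_k)$?

**(Q2)** In which spaces can $(S)$ be described by compactness and the absence of asymptotes?

Gale and Klee [11] showed that the sets with $(S)$ in $\mathbb R^n$ are those without boundary rays or asymptotes. Ernst, Théra and Zălinescu [10] settled the case of reflexive Banach spaces. There, a proper closed convex subset has $(S)$ exactly when it is *slice-continuous* [10, Theorem 2]. By [10, Proposition 1], this amounts to being weakly locally compact and having no asymptotic direction. They deduced the *dimension reduction* [10, Corollary 2]: in such a space, $(L)$ and $(P)$ imply $(S)$. Ernst and Théra [9] related continuous sets in reflexive spaces to the attainment of linear functionals on all small perturbations of a set. Phung [17] studied $(S)$ in normed spaces by means of barrier cones.

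For bounded sets, (Q2) asks for a converse of the strong separation theorem. James' theorem [13] gives this converse when the set is complete, but his theorem is false in incomplete normed spaces [14]. Gau and Wong [12] obtained partial converses without completeness, in particular for the unit ball of a normed space. Blatter [5] had proved a closely related result on best approximation.

Our main result, Theorem 1, answers (Q1) for Fréchet spaces as follows.

| Fréchet space $X$ | Manifolds to be tested, in addition to $(P)$ |
|---|---|
| Banach | codimension $\le 2$ suffices; hyperplanes suffice if $X$ is reflexive |
| not normable, with a continuous norm | all closed manifolds suffice; those of finite codimension do not |
| without a continuous norm | even all closed manifolds do not suffice |

Reflexivity is thus not what governs the reduction. The reduction holds in $\ell_1$ and in the Schwartz space, and it fails in the reflexive spaces $\mathbb R^{\mathbb N}$ and $C^\infty(\mathbb R)$. Both negative statements in the table persist if planar sets are replaced by all weakly locally compact closed convex sets.

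Concerning (Q2), Theorem 2 extends the characterization of [10] to all metrizable and all quasi-complete locally convex spaces. In particular, a bounded set with $(S)$ in an arbitrary normed space is weakly compact. Theorem 3 shows that this converse of the strong separation theorem is false in general locally convex spaces, and that the reduction can fail there for bounded sets too.

Section 2 collects consequences of the four properties. Section 3 constructs the counterexamples in Fréchet spaces, and Section 4 proves Theorem 1. Section 5 treats incomplete spaces. The last section returns to constrained optimization.

Throughout, $X$ is a real Hausdorff locally convex space with dual $X^*$, and $C\subset X$ is nonempty, closed and convex. A *manifold* is a nonempty closed affine subspace. Two nonempty convex sets $C,D$ are strictly separated if and only if $0\notin\operatorname{cl}(C-D)$. We write $C^\infty$ for the recession cone, $\sigma_C(f)=\sup_C f$ for the support function, and $\mathcal B(C)=\{f\in X^*:\sigma_C(f)<\infty\}$ for the barrier cone. In accordance with [10, Lemma 1], an *asymptotic direction* of $C$ is a vector $w\in C^\infty\setminus\{0\}$ such that some half-line $y+\mathbb R_+w$ misses $C$. The space $\mathbb R^{\mathbb N}$ with the product topology is denoted by $\omega$, and its unit vectors by $e_n$.

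Two classical theorems are used repeatedly.

**James' theorem** [13]. *A complete bounded convex subset of $X$ on which every $f\in X^*$ attains its supremum is weakly compact.*

**Dieudonné's theorem** [7], for the weak topology. *Two disjoint nonempty closed convex sets $C,D$ are strictly separated if one of them is weakly locally compact and $C^\infty\cap D^\infty=\{0\}$.*

## 2. NECESSARY CONDITIONS AND A SUFFICIENT ONE

### 2.1. Asymptotic directions

The first lemma uses the hyperbola from [10, Lemma 2]. The second repeats the argument of [10, Proposition 2].

**Lemma 1.** *If $C$ has $(P)$, then*
$$f(w)<0\qquad\forall f\in\mathcal B(C)\setminus\{0\},\ \forall w\in C^\infty\setminus\{0\},\tag{1}$$
*and $C$ has no asymptotic direction.*

*Proof of Lemma 1:* Assume that $0\in C$. For $f,w$ as in (1) we have $f(w)\le0$. Suppose that $f(w)=0$, pick $z$ with $f(z)=1$, and let $d$ be the supremum of $f$ on $C\cap\operatorname{span}\{z,w\}$. The closed convex planar set
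$$D=\{sz+tw: s>d,\ t\ge 1/(s-d)\}$$
misses $C$. Take $s_nz+t_nw\in C$ with $s_n\to d$. For $t\ge\max\{t_n,n\}$ we have $s_nz+tw\in C$ and $(d+1/n)z+tw\in D$. Hence $0\in\operatorname{cl}(C-D)$, contrary to $(P)$. This proves (1).

Now let $w\in C^\infty\setminus\{0\}$. If a line $y+\mathbb Rw$ missed $C$, a functional strictly separating $C$ from it would violate (1). So every such line meets $C$, and then $y+tw\in C$ for all large $t$. $\square$

**Lemma 2.** *If $C$ is weakly locally compact and has no asymptotic direction, then $C$ has $(S)$.*

*Proof of Lemma 2:* A closed convex set disjoint from $C$ contains no half-line with direction in $C^\infty\setminus\{0\}$. Dieudonné's theorem therefore applies. $\square$

### 2.2. Finite-dimensional images

**Lemma 3.** *The set $C$ has $(L_k)$ if and only if $T(C)$ is closed for every continuous linear map $T:X\to\mathbb R^k$. If $C$ has $(S)$ and $T$ is onto, then $T(C)$ has $(S)$.*

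*Proof of Lemma 3:* Replacing $\mathbb R^k$ by $T(X)$, we may suppose $T$ onto. Let $\Delta\subset T(X)$ be nonempty. A functional bounded below on $T^{-1}(\Delta)$ vanishes on $\ker T$, so it factors through $T$. Thus $C$ and $T^{-1}(\Delta)$ are strictly separated if and only if $T(C)$ and $\Delta$ are. Taking for $\Delta$ a point gives the first assertion. Taking an arbitrary closed convex set gives the second. $\square$

**Lemma 4.** *If $C$ has $(S)$ and $f\in\mathcal B(C)\setminus\{0\}$, then $C\cap f^{-1}(b)$ is bounded for every $b\in\mathbb R$.*

*Proof of Lemma 4:* Otherwise some $g\in X^*$, necessarily independent of $f$, is unbounded on this set. By Lemma 3, $G=(f,g)(C)$ is a closed convex subset of $\mathbb R^2$ with $(S)$. One of the vectors $(0,\pm1)$ lies in $G^\infty$, while the first coordinate is bounded above on $G$. This contradicts Lemma 1. $\square$

**Lemma 5.** *Suppose that $C$ has $(L_{k+1})$, that $T:X\to\mathbb R^k$ is continuous and linear, and that some set $C\cap T^{-1}(b)$ is nonempty and bounded. Let $\Delta\subset\mathbb R^k$ be a compact convex set meeting $T(C)$. Then $C\cap T^{-1}(\Delta)$ is bounded, and every $g\in X^*$ attains its supremum on it. If moreover the closed bounded subsets of $C$ are complete, then $C$ is weakly locally compact.*

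*Proof of Lemma 5:* The convex set $G=(T,g)(C)$ is closed, and its fibre over $b$ is nonempty and bounded. So $(0,\pm1)\notin G^\infty$, and $G\cap(\Delta\times\mathbb R)$ is compact. This gives attainment and weak boundedness, hence boundedness. Under the completeness assumption, $C\cap T^{-1}(\Delta)$ is weakly compact by James' theorem. Every point of $C$ has a weak neighbourhood in $C$ of this form. $\square$

## 3. CHAINS OF PARABOLOIDS

Our counterexamples in Fréchet spaces have the form
$$C=\{x\in X:\ \varphi_n(x)\ge\psi_1(x)^2+\dots+\psi_n(x)^2\ \ \forall n\ge1\},\tag{2}$$
where $\varphi_n,\psi_n\in X^*$ and the $\psi_n$ separate the points of $X$. Such a set is closed and convex, and it contains $0$. If $tw\in C$ for all $t\geq 0$, then every $\psi_n(w)$ vanishes. Hence $C^\infty=\{0\}$. We shall arrange that a planar *image* of $C$ nevertheless has a boundary ray.

We need a known fact on quadratic inequalities (see [15]), whose short proof we recall.

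**Lemma 6.** *Let $r_1,\dots,r_m$ be convex polynomials of degree at most two on $\mathbb R^n$. If the system $r_i\le\varepsilon$ $(1\le i\le m)$ is solvable for every $\varepsilon>0$, then it is solvable for $\varepsilon=0$.*

*Proof of Lemma 6:* We use induction on $m$, the case $m=0$ being trivial. Factor out the directions along which all the $r_i$ are constant. If the solution set for $\varepsilon=1$ is then compact, we are done. Otherwise it has a recession direction $w\neq0$. For this $w$ we have $r_i(x+tw)=r_i(x)+\beta_it$ identically, where the $\beta_i$ are nonpositive and not all zero. Solve the inequalities with $\beta_i=0$ by induction, and move far enough along $w$. $\square$

The successive corrections in the next proof follow the method of Eidelheit's theorem on infinite linear systems [8].

**Proposition 1.** *Every non-normable Fréchet space contains a closed convex set $C$ with $C^\infty=\{0\}$ which has $(L_k)$ for all $k$, but not $(S)$.*

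*Proof of Proposition 1:* Let $p_1\le p_2\le\cdots$ be seminorms defining the topology. Each set $\{p_n\le1\}$ contains an unbounded sequence. The closed span of these sequences is separable and non-normable. By Lemma 3, an example in this subspace is also an example in $X$. We may therefore suppose $X$ separable, and choose a sequence $(\psi_n)$ in $X^*$ which separates points.

Put $q_0=0$ and $\varphi_0=0$. Inductively, set
$$q_n=q_{n-1}+p_n+|\psi_n|+|\varphi_{n-1}|,$$
and choose $\varphi_n\in X^*$ unbounded on $\{q_n\le1\}$. This is possible because that set is not bounded, hence not weakly bounded.

If $Y$ is the common kernel of finitely many $q_n$-continuous functionals, then
$$\varphi_n\big(Y\cap\{q_n\le2^{-n}\}\big)=\mathbb R.\tag{3}$$
Otherwise $\varphi_n|_Y$ would have a $q_n$-continuous extension to $X$. This extension would differ from $\varphi_n$ by a combination of the given functionals, so $\varphi_n$ would be $q_n$-continuous.

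Define $C$ by (2), and let $C_N\supset C$ be defined by the first $N$ inequalities. We claim that
$$T(C)=T(C_N)\quad\text{whenever }T:X\to\mathbb R^k\text{ is linear and }q_{N+1}\text{-continuous}.\tag{4}$$
Let $x_N\in C_N$. For $n>N$, use (3) to choose $v_n$ such that

- $v_n$ is annihilated by $T,\psi_1,\dots,\psi_n,\varphi_1,\dots,\varphi_{n-1}$;
- $q_n(v_n)\le2^{-n}$;
- $x_n:=x_{n-1}+v_n$ satisfies the $n$-th inequality in (2).

The earlier inequalities are unaffected, so $x_n\in C_n$. By completeness, $(x_n)$ converges. Its limit lies in $C$ and has the same image under $T$ as $x_N$. This proves (4).

Every continuous linear $T:X\to\mathbb R^k$ is $q_{N+1}$-continuous for some $N$. Let $b\in\operatorname{cl}T(C_N)$. The conditions $x\in C_N$ and $Tx=b$ form a finite system of convex inequalities of degree at most two on a finite-dimensional quotient of $X$. By Lemma 6, this system is solvable. Thus $T(C)$ is closed, and $C$ has $(L_k)$.

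Finally, (3) provides $v$ with $\psi_1(v)=\psi_2(v)=\varphi_1(v)=0$ and $\varphi_2(v)=1$. Then $\mathbb R_+v\subset C_2$. By (4) with $T=(\varphi_1,\varphi_2)$ and $N=2$, the functional $\varphi_2$ is unbounded on $C\cap\ker\varphi_1$. Since $-\varphi_1\in\mathcal B(C)\setminus\{0\}$, Lemma 4 shows that $C$ fails $(S)$. $\square$

In $\omega$, the simplest set of the form (2) passes the test for manifolds of infinite codimension as well.

**Proposition 2.** *Let $X$ contain $\omega$ as a topological vector subspace. Then the set*
$$\Pi=\{x\in\omega:\ x_{n+1}\ge x_1^2+\dots+x_n^2\ \ \forall n\ge1\}$$
*is closed and convex in $X$, satisfies $\Pi^\infty=\{0\}$, and has $(L)$ but not $(S)$.*

*Proof of Proposition 2:* Being complete, $\omega$ is closed in $X$. So $\Pi$ is closed and convex, and $\Pi^\infty=\{0\}$ as noted above. Let $\pi_n:\omega\to\mathbb R^n$ be the projection onto the first $n$ coordinates. The set $\Pi_n=\pi_n(\Pi)$ is defined by the first $n-1$ inequalities, because any solution of these can be continued.

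*Step 1: failure of $(S)$.* The closed convex set $D=\{x\in\omega:x_3>0,\ x_2\le-1/x_3\}$ misses $\Pi$. For each $t>0$ there is $x\in\Pi$ beginning with $(0,0,t)$, and $x-e_2/t\in D$. Hence $0\in\operatorname{cl}(\Pi-D)$.

*Step 2: manifolds in $\omega$.* Let $M\subset\omega$ be a manifold with $0\in\operatorname{cl}(\Pi-M)$, and put $M_n=\pi_n(M)$. The distance between $\Pi_n$ and $M_n$ is zero, so $\Pi_n\cap M_n\neq\emptyset$ by Lemma 6. As $M$ is closed, a point $x$ belongs to $M$ whenever $\pi_nx\in M_n$ for all $n$. Set
$$J=\{n\ge2:M_n\ne M_{n-1}\times\mathbb R\}.$$
If $J$ is finite, take $N$ greater than all its elements. Any continuation in $\Pi$ of a point of $\Pi_N\cap M_N$ then belongs to $M$.

Suppose that $J$ is infinite. For $n\in J$, there is an affine function $\ell$ such that $x_n=\ell(x_1,\dots,x_{n-1})$ on $M_n$. On $\Pi_n\cap M_n$ we obtain
$$x_1^2+\dots+x_{n-1}^2\le\ell(x_1,\dots,x_{n-1}),$$
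so this set is compact. The sets $\Pi_n\cap M_n$, $n\in J$, thus form an inverse system of nonempty compact sets. A point of the inverse limit lies in $\Pi\cap M$.

*Step 3: manifolds in $X$.* Let $M=x_0+V$, where $V$ is a closed subspace of $X$, and suppose that $\Pi$ and $M$ are not strictly separated. Put $W=\{f|_\omega:f\in V^\perp\}$. If $f\in V^\perp$ vanishes on $\omega$, then $f(x_0)=0$, for otherwise $f$ or $-f$ would strictly separate $\Pi$ from $M$. Hence $f|_\omega\mapsto f(x_0)$ is a well-defined linear form on $W$.

The dual $\omega^*$ consists of the finitely supported sequences, and every linear form on it is given by a point of $\omega$. Consequently some $y\in\omega$ satisfies $f(y)=f(x_0)$ for all $f\in V^\perp$. Thus $M\cap\omega=y+W^\perp$. For the same reason, $W^{\perp\perp}=W$ in $\omega^*$.

A functional on $\omega$ strictly separating $\Pi$ from $M\cap\omega$ would therefore belong to $W$. Its extension in $V^\perp$ would strictly separate $\Pi$ from $M$. So no such functional exists, and Step 2 gives $\Pi\cap M\ne\emptyset$. $\square$

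## 4. THE MAIN RESULT

The next two lemmata produce the bounded section required in Lemma 5. The first treats Banach spaces, and the second treats spaces with a continuous norm.

**Lemma 7.** *Let $X$ be a Banach space and $C\ne X$. Suppose that (1) holds and that every $f\in\mathcal B(C)$ attains its supremum on $C$. Then there are $f_0\in X^*$, $\eta>0$ and $A\in\mathbb R$ such that*
$$f_0(x)+\eta\|x\|\le A\qquad\forall x\in C.\tag{5}$$

*Proof of Lemma 7:* Assume that $0\in C$. Write $\sigma=\sigma_C$, and let $\sigma_n$ be the support function of $\{x\in C:\|x\|\le n\}$, which is $n$-Lipschitz. Consider the nonempty set
$$G=\{(f,\sigma(f)):f\in\mathcal B(C)\setminus\{0\}\}\subset X^*\times\mathbb R.$$
It is obtained from the norm-closed set $\operatorname{epi}\sigma$ by removing the origin and the closed sets $\operatorname{epi}\sigma+(0,1/j)$, $j\geq 1$. It is therefore a Baire space. By hypothesis, the relatively closed sets $\{(f,t)\in G:t=\sigma_n(f)\}$ cover $G$. Hence there are $n$, $f_0\in\mathcal B(C)$ and $0<\delta<\|f_0\|$ such that
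$$\|f-f_0\|\le\delta,\quad|\sigma(f)-\sigma(f_0)|\le2n\delta\quad\Longrightarrow\quad\sigma(f)=\sigma_n(f).\tag{6}$$

Let $Q=\{f\in\mathcal B(C):\|f-f_0\|\le\delta\}$ and $f\in Q$. On the segment $[f_0,f]$ the function $\sigma$ is finite, convex and lower semicontinuous, hence continuous. By (6), $|\sigma-\sigma(f_0)|$ takes no value in $(n\delta,2n\delta]$ on this segment, so it never exceeds $n\delta$ there. Thus
$$Q=\{f\in X^*:\|f-f_0\|\le\delta,\ \sigma(f)\le\sigma(f_0)+n\delta\},$$
which is convex and weak\* closed.

Suppose that $f_0$ is a boundary point of $Q$. By a theorem of Phelps [16], the weak\* support points of a weak\* closed convex subset of the dual of a Banach space are norm dense in its norm boundary. So there are $f_1\in Q$ with $\|f_1-f_0\|<\delta$ and $w\in X\setminus\{0\}$ such that $f(w)\le f_1(w)$ for all $f\in Q$. By convexity, this inequality holds on the whole cone $\mathcal B(C)$. It follows that $f_1(w)=0$ and that $w\in C^\infty$. Since $f_1\neq0$, this contradicts (1).

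Hence $Q$ contains a closed ball of some radius $\eta>0$ about $f_0$, and (5) holds with $A=\sigma(f_0)+n\delta$. $\square$

The first step below plays the role that [1, Theorem 4.2] plays in [10].

**Lemma 8.** *Let $X$ be metrizable, with a continuous norm $p$, and let $C$ have $(L)$. Suppose that, for some manifold $M_0$ of finite codimension, $C\cap M_0$ is nonempty and contains no half-line. Then some manifold of finite codimension meets $C$ in exactly one point.*

*Proof of Lemma 8:* We may suppose $X$ infinite-dimensional.

*Step 1: some manifold of finite codimension meets $C$ in a nonempty $p$-bounded set.* Assume the contrary, and let $(U_n)$ be a base of neighbourhoods of $0$. We construct finite-dimensional manifolds $F_1\subset F_2\subset\cdots$, all disjoint from $C$, and manifolds of finite codimension $M_0\supset M_1\supset\cdots$, all meeting $C$, such that for $n\ge1$
$$F_{n+1}\subset M_n,\qquad p>n\ \text{ on }C\cap M_n,\qquad(F_{n+1}-C)\cap U_n\ne\emptyset.\tag{7}$$
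Let $F_1$ consist of one point of $M_0\setminus C$, and suppose that $F_n\subset M_{n-1}$ are given.

By $(L)$, there is a continuous affine function $g$ with $g=0$ on $F_n$ and $g\le-1$ on $C$. Let $V$ be the linear span of $F_n$, and let $\pi:X\to V$ be a $p$-continuous projection. Fix $c\in C\cap M_{n-1}$. By assumption, $p$ is unbounded on
$$\{x\in C\cap M_{n-1}:g(x)=g(c),\ \pi x=\pi c\}.$$
On this set, $p(x-\pi c)\le\|I-\pi\|\operatorname{dist}_p(x,V)$. So it contains a point $x$ with $\operatorname{dist}_p(x,V)>n|g(c)|$. The Hahn–Banach theorem gives a linear functional $h$, of $p$-norm less than $1/n$, with $h|_V=0$ and $h(x)=|g(c)|$. Put
$$M_n=\{y\in M_{n-1}:g(y)+h(y)=0\}.$$
This manifold contains $F_n$ and $x$. If $y\in C\cap M_n$, then $h(y)\ge1$, so $p(y)>n$.

The manifold $M_n\cap g^{-1}(0)$ is infinite-dimensional, so it contains a point $x'\notin F_n$. For $s\in[0,1]$, let $F^s$ be the affine hull of $F_n$ and $(1-s)x'+sx$. The latter point never lies in $F_n$, since $g$ is negative there when $s>0$. All the $F^s$ lie in one finite-dimensional manifold $F\subset M_n$, and $C\cap F$ is compact because it contains no half-line. For a Euclidean metric on $F$, the distance from $F^s$ to $C\cap F$ is thus continuous in $s$. It is positive at $s=0$ and zero at $s=1$, so it takes arbitrarily small positive values. A suitable $F^s$ can be taken as $F_{n+1}$.

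By (7), the manifold $F_\infty=\operatorname{cl}\bigcup_nF_n$ lies in every $M_n$, so it misses $C$. On the other hand, $0\in\operatorname{cl}(F_\infty-C)$. This contradicts $(L)$.

*Step 2: reduction to one point.* Let $M$ be a manifold given by Step 1, and let $Z\supset X$ be the completion of the normed space $(X,p)$. Write $M=T^{-1}(b)$ with $T:X\to\mathbb R^k$ continuous and linear. For $g\in Z^*$, the bounded set $g(C\cap M)$ is the fibre over $b$ of $(T,g)(C)$, which is closed by Lemma 3. So $g$ attains its supremum on $C\cap M$.

By James' theorem, the closure of $C\cap M$ in $Z$ is weakly compact. Every nonempty weakly compact convex subset of a Banach space has an exposed point [2]. A functional exposing a point of this closure attains its maximum on $C\cap M$, and does so at one point only. Intersecting $M$ with the corresponding level set completes the proof. $\square$

**Theorem 1.** *Let $X$ be a Fréchet space.*

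*(a) Properties $(L)$ and $(P)$ imply $(S)$ for all nonempty closed convex subsets of $X$ if and only if $X$ has a continuous norm.*

*(b) Property $(P)$ and all the properties $(L_k)$, $k\ge1$, together imply $(S)$ for all nonempty closed convex subsets of $X$ if and only if $X$ is normable. In that case $(L_2)$ and $(P)$ imply $(S)$. If $X$ is a reflexive Banach space, $(L_1)$ and $(P)$ imply $(S)$.*

*Whenever the implication in (a) or the first implication in (b) fails, it fails for a set that is strictly separated from every disjoint nonempty weakly locally compact closed convex set.*

*Proof of Theorem 1:* A Fréchet space without a continuous norm contains a subspace isomorphic to $\omega$, by the theorem of Bessaga and Pełczyński [3]. The two "only if" statements therefore follow from Propositions 2 and 1. The sets constructed there have trivial recession cone, so Dieudonné's theorem gives $(P)$ and the last assertion.

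For the converses, let $C$ have $(P)$. We may assume that $0\in C\ne X$. By Lemmata 1 and 2, it suffices to prove that $C$ is weakly locally compact.

Suppose that $X$ has a continuous norm and that $C$ has $(L)$. Take $f\in\mathcal B(C)\setminus\{0\}$. By (1), $C\cap\ker f$ contains no half-line. Lemma 8 yields a one-point section of finite codimension, and Lemma 5 applies.

Suppose that $X$ is a Banach space and that $C$ has $(L_1)$. By Lemmata 1 and 3, the hypotheses of Lemma 7 hold. By (5), the sets $C\cap\{f_0\ge a\}$ are bounded. If $X$ is reflexive, they are weakly compact and we are done. In general, if $C$ has $(L_2)$, we apply Lemma 5 with $T=f_0$. $\square$

## 5. STRICT SEPARATION WITHOUT COMPLETENESS

### 5.1. Metrizable spaces

The characterization in [10] has a wider range than the reduction. To prove this, we test a missing boundary point against the convex hull of a sequence approaching it from outside, an idea used for balls in [5, 12]. Our sets may have empty interior, so the point need not admit a supporting functional in $X^*$. We obtain supporting functionals in an auxiliary Banach space instead.

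**Theorem 2.** *Let $X$ be metrizable or quasi-complete, and let $C$ be a nonempty proper closed convex subset of $X$. The following statements are equivalent:*

*(a) $C$ has $(S)$;*

*(b) $C$ is weakly locally compact and has no asymptotic direction.*

*If $C$ is bounded, they are equivalent to the weak compactness of $C$.*

*Proof of Theorem 2:* Lemma 2 gives (b) $\Rightarrow$ (a). Assume (a), with $0\in C$, and fix $f\in\mathcal B(C)\setminus\{0\}$. By Lemma 1 there is no asymptotic direction. If the closed bounded subsets of $C$ are complete, Lemmata 4 and 5 give (b). If $C$ is moreover bounded, Lemma 3 and James' theorem give weak compactness. This settles the quasi-complete case. It remains to prove that $C$ is complete when $X$ is metrizable and infinite-dimensional.

Let $\widehat C$ be the closure of $C$ in the completion $\widehat X$. We must show that $\widehat C\subset X$. Put
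$$K_0=C\cap\{f\ge-1\},\qquad K=\widehat C\cap\{f\ge-1\},\qquad E=\operatorname{span}K.$$
Since $0\in C$ and $f(0)>-1$, the set $K_0$ is dense in $K$, and $\widehat C\subset E$. By Lemmata 4 and 5 and James' theorem, $K$ is weakly compact in $\widehat X$.

*Step 1: a test for membership in $X$.* Let $y_n\in X$ converge to $z\in\widehat C$. The closed convex hull of $(y_n)$ in $\widehat X$ is
$$H=\Big\{z+\sum_n\lambda_n(y_n-z):\lambda_n\ge0,\ \sum_n\lambda_n\le1\Big\}.$$
Since $0\in\operatorname{cl}(C-(H\cap X))$, property $(S)$ forces $H\cap X$ to meet $C$. Consequently,
$$H\cap\widehat C=\{z\}\quad\Longrightarrow\quad z\in X.\tag{8}$$

Suppose there is $v\in X\setminus E$. Given $z\in\widehat C$, take $x_n\in C$ with $x_n\to z$, and put $y_n=x_n+v/n$. Each point of $H$ is a point of $\widehat C$ plus $(\sum\lambda_n/n)v$. It lies in $E$ only if all $\lambda_n$ vanish, so $z\in X$ by (8). We may therefore assume from now on that $X\subset E$.

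*Step 2: support points.* Give $E$ the norm whose closed unit ball is $U=K-K$. The inclusion $E\to\widehat X$ is continuous. Let $Y$ be the completion of $X^*$ for the norm $g\mapsto\sup_Ug$. As $U$ is absolutely convex and weakly compact, the bipolar theorem identifies $E$ with $Y^*$. We regard $Y$ as a subspace of $E^*$. On $U$, each element of $Y$ is a uniform limit of elements of $X^*$, so it is continuous there for the topology of $\widehat X$.

*Claim. Let $\xi\in E^*\setminus\{0\}$ attain its maximum over $\widehat C$ at $z\in K$. If $\xi\in Y$, or if $X$ is norm dense in $E$, then $z\in X$.*

In either case there is a sequence $(x_n)$ in $X$, bounded in $E$, such that $x_n\to z$ in $\widehat X$ and $\xi(x_n)\to\xi(z)$. In the first case take $x_n\in K_0$, and in the second take a norm convergent sequence. The same approximation, applied to arbitrary points of $K$, shows that $\xi$ does not vanish on $X$. Choose $v\in X$ with $\xi(v)=1$, and put
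$$y_n=x_n+\big(\xi(z)-\xi(x_n)+1/n\big)v.$$
Then $y_n\to z$, and the series defining $H$ converge in $E$. At a point of $H$, the functional $\xi$ takes the value $\xi(z)+\sum\lambda_n/n$. So $H\cap\widehat C=\{z\}$, and (8) proves the claim.

*Step 3: $X=E$.* Consider the nonempty open cone
$$\Omega=\{u\in E:|f(u)|<\|f\|\,\|u\|\}.$$
Let $u\in\Omega$ and $\xi\in E^*$ satisfy $\|u\|=\|\xi\|=\xi(u)=1$. Then $\xi$ is not a multiple of $f$. Write $u=k-k'$ with $k,k'\in K$. Since $\sup_K\xi-\inf_K\xi=1$, the point $k$ maximizes $\xi$ on $K$, and $k'$ maximizes $-\xi$ on $K$.

The constraint $f\ge-1$ is strict at $0\in\widehat C$, so the Lagrange multiplier rule applies. There are $\mu,\mu'\ge0$ such that the nonzero functionals $\xi+\mu f$ and $-\xi+\mu'f$ attain their maxima over $\widehat C$ at $k$ and $k'$, respectively. By the claim, $u\in X$ provided that $\xi\in Y$ or that $X$ is norm dense in $E$.

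By the Bishop–Phelps theorem [4], the elements of $E=Y^*$ that attain their norm on $Y$ are norm dense in $E$. The first alternative thus shows that $X\cap\Omega$ is dense in $\Omega$. Hence the subspace $X$ is norm dense in $E$. The second alternative now applies to every unit vector of $\Omega$, with $\xi$ given by the Hahn–Banach theorem. So $\Omega\subset X$, and therefore $X=E\supset\widehat C$. $\square$

### 5.2. Two non-metrizable examples

The first example rests on the countable saturation argument familiar from the theory of $\Sigma$-products [6]. The second modifies the $\Sigma$-product so that a missing point can be detected by inequalities, but not by equations.

**Theorem 3.** *There are dense vector subspaces $\Sigma$ and $X$ of a product of $\aleph_1$ real lines, both of them Baire spaces, with the following properties.*

*(a) Every nonempty bounded closed convex subset of $\Sigma$ has $(S)$, but not every such set is weakly compact.*

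*(b) Some bounded closed convex subset of $X$ has $(L)$ and $(P)$, but not $(S)$.*

*Proof of Theorem 3:* Both spaces defined below project onto every countable subproduct. They therefore meet every nonempty $G_\delta$ subset of the product. Since a product of lines is a Baire space, they are dense and Baire.

(a) Let $\Gamma$ have cardinality $\aleph_1$, and let $\Sigma\subset\mathbb R^\Gamma$ consist of the vectors with countable support. Let $C,D\subset\Sigma$ be closed and convex, with $C$ bounded and $0\in\operatorname{cl}(C-D)$.

Start with a countable set $A_1\subset\Gamma$. Given enumerated countable sets $A_1,\dots,A_n$, choose $c_n\in C$ and $d_n\in D$ such that $|c_n-d_n|<1/n$ on the first $n$ elements of each of them. Let $A_{n+1}$ be the union of the supports of $c_n$ and $d_n$. All these vectors are supported in the countable set $\bigcup A_n$, and $c_n-d_n\to0$. By diagonalization, a subsequence of $(c_n)$ converges in $\Sigma$. Its limit belongs to $C\cap D$. So $C$ has $(S)$.

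The bounded closed convex set $Q=\Sigma\cap[-2,2]^\Gamma$ is a proper dense subset of the cube. It is not compact, and the topology of $\Sigma$ coincides with its weak topology. Nor is $Q$ locally compact, since each basic neighbourhood leaves uncountably many coordinates unrestricted.

(b) Let $\Lambda$ be a Hamel basis of $\omega$ containing all the $e_n$. Choose a transcendence basis of $\mathbb R$ over $\mathbb Q$ contained in $[1,2]$, and index it bijectively as $(\theta_{\gamma,b})_{(\gamma,b)\in\Gamma\times\Lambda}$. Define a linear map $\Theta:\omega\to\mathbb R^\Gamma$ by $\Theta b=(\theta_{\gamma,b})_\gamma$ for $b\in\Lambda$, and put
$$X=\{(a,y)\in\omega\times\mathbb R^\Gamma:y-\Theta a\in\Sigma\},\qquad C=\{0\}\times Q.$$
The set $C$ is bounded, closed and convex in $X$. By Dieudonné's theorem, it has $(P)$.

The closed convex set $D=\{(a,y)\in X:y\in[1,2]^\Gamma\}$ misses $C$ and contains each $(e_n,\Theta e_n)$. On any finite subset of $\Gamma$, the vector $\Theta e_n$ agrees with an element of $Q$. Since $e_n\to0$, we get $0\in\operatorname{cl}(C-D)$. So $C$ fails $(S)$.

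To prove $(L)$, let $M\subset X$ be a manifold with $0\in\operatorname{cl}(C-M)$, and let $V=M-M$. By compactness of the cube, the closure $\overline M$ of $M$ in the full product contains a point $(0,u)$ with $u\in[-2,2]^\Gamma$. Let $M'$ be the projection of $M$ to $\omega$. We show that $M$ meets $C$.

*Case 1: $M'$ is finite-dimensional.* Then $M'$ is closed and contains $0$. The projection $V\to M'$ has a continuous linear right inverse $\rho$. If a net $(a_i,y_i)$ in $M$ tends to $(0,u)$, then so does $(a_i,y_i)-\rho(a_i)$. Hence $u$ lies in the closures of both $Q$ and $\{y\in\Sigma:(0,y)\in M\}$. By (a), these two sets meet.

*Case 2: $M'$ is infinite-dimensional.* Choose $(v_k,z_k)\in V$ such that the $v_k$ are linearly independent and the first $k$ coordinates of $v_k$ vanish. Let $\mathbb F$ be the countable field generated by the coefficients of the $v_k$ in the basis $\Lambda$. Each element of $\mathbb F$ is algebraic over a field generated by finitely many $\theta_{\gamma,b}$. Hence there is a countable set $A_0\subset\Gamma$ such that

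- the numbers $\theta_{\gamma,b}$ with $\gamma\notin A_0$ are algebraically independent over $\mathbb F$;
- $z_k=\Theta v_k$ outside $A_0$, for every $k$.

Take distinct $\gamma_1,\dots,\gamma_r\notin A_0$ and distinct indices $k_1,\dots,k_r$. The determinant $\det\big(z_{k_i}(\gamma_j)\big)$ is a polynomial over $\mathbb F$ evaluated at the numbers $\theta_{\gamma_j,b}$. This polynomial is nonzero because the $v_{k_i}$ are independent. So the determinant is nonzero.

Let $s_\gamma$ be the class of the sequence $(z_k(\gamma))_k$ modulo finitely supported sequences. By the preceding paragraph, the family $(s_\gamma)_{\gamma\notin A_0}$ is linearly independent. The space
$$\operatorname{span}\{s_\gamma:\gamma\in A_0\}\cap\operatorname{span}\{s_\gamma:\gamma\notin A_0\}$$
has at most countable dimension. It is therefore contained in $\operatorname{span}\{s_\gamma:\gamma\in A\setminus A_0\}$ for some countable $A\supset A_0$. Consequently, in any finite relation $\sum g_\gamma s_\gamma=0$ we have $g_\gamma=0$ for all $\gamma\notin A$.

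A continuous functional on the product has the form $h(a)+\sum g_\gamma y_\gamma$ and involves finitely many coordinates. If it is constant on $M$, it annihilates each $(v_k,z_k)$. As $h(v_k)=0$ for large $k$, we obtain $\sum g_\gamma s_\gamma=0$. So the functional does not depend on the coordinates in $\Gamma\setminus A$.

The manifold $\overline M$ is the intersection of the closed hyperplanes containing it. It therefore contains $(0,u\mathbf 1_A)$ along with $(0,u)$. This point lies in $C$ and in $\overline M\cap X=M$. $\square$

## 6. CONSTRAINED OPTIMIZATION AND CONCLUDING REMARKS

Lemma 7 also sharpens the reduction for convex functions in [10, Corollary 1].

**Corollary 1.** *Let $X$ be a reflexive Banach space, and let $\Phi:X\to\mathbb R$ be convex and continuous. Suppose that $\Phi$ attains its infimum on every closed hyperplane and on every nonempty closed convex set of dimension at most two. Then $\Phi$ attains its infimum on every nonempty closed convex set.*

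*Proof of Corollary 1:* We may suppose $\Phi$ non-constant. By [10, Lemma 2], no nonempty level set of $\Phi$ has an asymptotic direction. Fix $r>\inf\Phi$ and put $C=\{\Phi\le r\}$. Then $C\neq X$, and $C$ satisfies (1). Indeed, if $f(w)=0$ there, a half-line with direction $w$ starting at a point where $f>\sigma_C(f)$ would miss $C$.

Let $f\in\mathcal B(C)\setminus\{0\}$. Take $x_n\in C$ with $f(x_n)\to\sigma_C(f)$, and $y$ with $f(y)>\sigma_C(f)$. The hyperplane $\{f=\sigma_C(f)\}$ contains points $\lambda_nx_n+(1-\lambda_n)y$ with $\lambda_n\in[0,1]$ and $\lambda_n\to1$. By convexity, the minimum of $\Phi$ on this hyperplane is at most $r$. So $f$ attains its supremum on $C$, and Lemma 7 gives (5). Thus every nonempty level set is weakly locally compact, hence slice-continuous by Lemma 2 and [10, Theorem 2].

If $C$ is bounded, $\Phi$ has a global minimizer by weak compactness. Otherwise take $x_n\in C$ with $\|x_n\|\to\infty$. By (5), a weak cluster point $w$ of $x_n/\|x_n\|$ is a nonzero element of $C^\infty$. All nonempty level sets have the same recession cone, so the line $\mathbb Rw$ meets each of them. A minimizer on this line is then a global minimizer. The conclusion now follows from [10, Theorem 1]. $\square$

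Neither of the two tests left in the reflexive Banach case can be omitted. The set $\{x\in\ell_2:|x_n|\le1\ \forall n\}$ has $(P)$, since its recession cone is trivial. A half-plane in $\mathbb R^2$ has $(L)$, and it is strictly separated from every disjoint closed convex set of dimension at most one. By Lemma 4, neither set has $(S)$.

Two points are not decided here: whether $(L_1)$ can replace $(L_2)$ in non-reflexive Banach spaces, and whether $(L)$ and $(P)$ imply $(S)$ for all closed convex subsets of an incomplete normed space.
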